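# Learning real-time automata under jitter: an exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The learning algorithm of An et al. for real-time automata (RTAs) replaces every non-integer delay by a fixed point of its unit interval. Choosing the midpoint makes such a delay immune to timing errors below half a time unit. We determine how far this tolerance can be extended. Suppose that each delay of a membership query may be moved adversarially by at most $\varepsilon$, and that the learner has to be right only on timed words that stay at distance at least $R>0$ from the guard endpoints they meet. For fixed $\varepsilon$, $R$ and $D$, deterministic RTAs with at most $D$ distinct time constants (0 included) are learnable in polynomial time with RTA hypotheses if and only if $2R>(D-1)\lfloor 2\varepsilon\rfloor$. When this inequality fails, $n$-state targets over two actions require $2^{\Omega(n^{1/3}/D)}$ queries or hypothesis states, even if the learner is told the delays that were actually executed. If pseudorandom functions exist in $\mathrm{NC}^1$, no other efficiently evaluable hypothesis class gives polynomial time either. For $\varepsilon\ge 1/2$ we also locate the threshold within a factor $1+o(1)$ in terms of the number of guard intervals. For two actions and at most $m\ge4$ intervals per state and action, we locate it within a factor $O(\log n)$ in terms of $n$ and $m$.

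**Keywords** automaton learning, active learning, real-time automata, jitter, lower bounds

## 1 Introduction

In the framework of Angluin [1], a learner identifies a regular language through membership queries and equivalence queries. An, Wang, Zhan, Zhan and Zhang [2] brought this framework to real-time automata [3], whose single clock is reset by every transition. They treat continuous time with a refinement function, which replaces a non-integer delay $\tau$ by $\lfloor\tau\rfloor+\theta$ for a fixed $\theta\in(0,1)$. Since guards have integer endpoints, a refined counterexample is still a counterexample [2, Theorem 3].

A membership query is usually a test, and a tester cannot produce delays exactly. The refinement function gives some protection against this. With $\theta=1/2$, an error below $1/2$ cannot move a refined delay across a guard endpoint. One may hope for much more. Timing errors do not accumulate in an RTA, and guards are often far wider than the error of the tester. A learner that may ignore all words passing near a guard endpoint would then seem to have nothing to fear from jitter.

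We show that this hope is false, and we find the exact limit. Let $\varepsilon$ bound the adversarial error in each delay of a test, and put $\gamma=\lfloor2\varepsilon\rfloor$. Let equivalence be required, and counterexamples be given, only on words that keep a margin $R>0$ from the guard endpoints along their run. For targets with at most $D$ distinct constants, counting 0, polynomial-time learning with RTA hypotheses is possible exactly when
$$2R>(D-1)\gamma. \tag{1}$$
Thus every positive margin suffices for all deterministic RTAs when $\varepsilon<1/2$, and no fixed margin suffices when $\varepsilon\ge1/2$.

The results are as follows. First, under (1), a refinement function with period $D\gamma+1$ in place of 1 gives a polynomial-time learner, whose hypotheses may have half-integer endpoints (Theorem 1). Second, when (1) fails, every learner needs $2^{\Omega(n^{1/3}/D)}$ queries or hypothesis states for $n$-state targets over two actions (Theorem 2). This bound is unconditional. It allows randomization, unlimited computation and nondeterministic hypotheses, and it holds even if every executed delay is reported to the learner. Third, assuming pseudorandom functions in $\mathrm{NC}^1$, polynomial time remains impossible with any efficiently evaluable hypotheses (Theorem 3). Finally, for $\varepsilon\ge1/2$, we express the critical margin by the size of the target (Theorems 4 and 5). It is $(1\pm o(1))N\gamma/2$ for targets with $N$ guard intervals. For two actions, $n$ states and partitions of size at most $m\ge4$, it lies between $\Omega(nm\varepsilon/\log n)$ and $2nm\varepsilon$.

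The idea of the main lower bound is the following. The target computes a randomized estimate of a quantity that small automata cannot compute, and stores the estimate in the position of a guard endpoint. Counterexamples come from the two extreme positions, which are far apart. The error of the estimate is the only thing that could reveal the target, and it is small enough for the jitter to hide.

**Related work.** The algorithm of [2] has been extended to nondeterministic [4] and alternating [5] RTAs, and there are learners for one-clock [6] and general [7] deterministic timed automata. These works assume exact delays. Gupta et al. [8] defined robust acceptance for timed automata. Bruyère et al. [9], motivated by learning, studied when delays can be shifted to avoid races between timers.

The closest query model is that of Blum et al. [10], in which answers near the boundary of a concept are unreliable and examples avoid that boundary. Our model adapts their idea to timed words, with separate radii for queries and counterexamples. Angluin et al. [11] learn automata in time polynomial in the number of wrongly answered words, a number that is not bounded here. Ye et al. [12] study the behaviour of $L^*$ under several kinds of noise. Finite automata are hard to learn from equivalence queries alone [13] and, under cryptographic assumptions, from random examples [14]. These bounds do not directly apply here, since for $R>\varepsilon$ the learner can reliably replay every counterexample and all its prefixes.

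We use several known techniques. Our counterexamples are approximate fingerprints in the sense of [13]. Making membership queries useless by making them simulable goes back to Angluin and Kharitonov [15], and repeating an input so that an automaton can evaluate a program on it goes back to Pitt and Warmuth [16]. Hashing for equality is standard [17], and so is rounding a randomized estimate to one of two predictable values [18]. The upper bound combines a shifted grid [19] with alphabet refinement [20] and binary search for guard endpoints [21].

**Structure.** Section 2 fixes the model. Section 3 gives the learner, and Section 4 proves the matching lower bound. Section 5 treats the size parameters, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Learning deterministic finite automata

We use the following property of $L^*$ [1]. Suppose that all answers and counterexamples are correct for a language recognized by a deterministic finite automaton (DFA) with $n$ states. Then $L^*$ makes at most $n$ conjectures, each with at most $n$ states. At every moment, its running time is polynomial in $n$, the alphabet size and the length of the longest counterexample so far.

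### 2.2 Real-time automata

Let $\Sigma$ be an alphabet of $k$ actions. A timed word is a sequence $\omega=(\sigma_1,\tau_1)\cdots(\sigma_l,\tau_l)$, where $\tau_i\in\mathbb R_{\ge0}$ is the delay before the action $\sigma_i$. For $u\in\Sigma^*$, we write $u[t]$ for the timed word with actions $u$ and all delays equal to $t$.

**Definition 1** (RTA and CRTA)**.** An RTA is a finite automaton, possibly nondeterministic, whose transitions carry an action and a guard, which is a set of delays. A transition reads $(\sigma,\tau)$ if its action is $\sigma$ and its guard contains $\tau$. A canonical RTA (CRTA) has one initial state and, for each state $q$ and action $\sigma$, a finite partition $\Psi_{q,\sigma}$ of $\mathbb R_{\ge0}$ into intervals with endpoints in $\mathbb N\cup\{+\infty\}$, with one transition for each interval.

Every deterministic RTA of [2] becomes a CRTA when a sink is added. Targets are CRTAs, and hypotheses are RTAs unless stated otherwise. We write $\mathcal A(\omega)=+$ if $\mathcal A$ accepts $\omega$, and $\mathcal A(\omega)=-$ otherwise.

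For a CRTA, $n$ is the number of states, $m$ is the largest size of a partition, and $N$ is the total number of intervals. Its *constants* are the finite endpoints of its intervals, so 0 is always a constant. The number of distinct nonzero constants is at most
$$N-kn\le kn(m-1). \tag{2}$$

### 2.3 Queries under jitter

Let $\varepsilon\ge0$ and $R>0$ be rational, and let $\gamma=\lfloor2\varepsilon\rfloor$. Then $\gamma/2\le\varepsilon<(\gamma+1)/2$.

**Definition 2** (Safe word)**.** Let $q_0,\dots,q_l$ be the run of a CRTA $\mathcal A$ on $\omega=(\sigma_1,\tau_1)\cdots(\sigma_l,\tau_l)$. The word $\omega$ is *$R$-safe* if each $\tau_i$ is at distance at least $R$ from every finite endpoint of $\Psi_{q_{i-1},\sigma_i}$.

**Definition 3** (Teacher)**.** An $(\varepsilon,R)$-teacher for $\mathcal A$ answers two kinds of queries.

- On a membership query $\omega$, it chooses a timed word $\omega'$ with the same actions, each of whose delays is within $\varepsilon$ of the corresponding delay of $\omega$. It returns $\mathcal A(\omega')$. A *reporting* teacher also returns the executed word $\omega'$.
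- On an equivalence query $\mathcal H$, it returns an $R$-safe word $\omega$ with $\mathcal H(\omega)\ne\mathcal A(\omega)$, or YES if there is none.

A learner *succeeds* when it receives YES. For running times we assume that counterexamples have rational delays, and $h$ denotes the largest bit size of a counterexample received so far. A class is *learnable in polynomial time* if some learner succeeds with probability at least $2/3$ for every target in the class and every teacher, and its running time is at every moment polynomial in $N$ and $h$.

All counterexamples in our lower bounds are genuine. Hence these bounds also hold with the exact equivalence queries of [2].

## 3 Learning above the threshold

Throughout this section, the target $\mathcal A$ has at most $D$ constants and (1) holds.

### 3.1 A periodic refinement function

**Definition 4** (Refinement function)**.** Let $P=D\gamma+1$. For an offset $a\in\{0,\dots,P-1\}$, let
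$$G_a=a+\tfrac{\gamma+1}{2}+P\,\mathbb Z ,$$
and let $x_0<x_1<\cdots$ be the non-negative points of $G_a$. The function $g_a$ maps a delay to the nearest $x_i$, with ties broken upwards. It acts on timed words delay by delay. The offset $a$ is *good* if every constant of $\mathcal A$ is at distance at least $(\gamma+1)/2$ from $G_a$.

For $\varepsilon<1/2$ we have $P=1$ and $g_0(\tau)=\lfloor\tau\rfloor+1/2$. On non-integer delays this is the refinement function of [2] with $\theta=1/2$.

**Lemma 1.** A good offset exists. For every good offset $a$:

1. every membership query $\omega$ with all delays in $G_a$ is answered by $\mathcal A(\omega)$;
2. $\mathcal A(g_a(\omega))=\mathcal A(\omega)$ for every $R$-safe word $\omega$.

*Proof.* An integer $c$ is at distance less than $(\gamma+1)/2$ from $G_a$ exactly when $c-a$ is congruent modulo $P$ to one of $1,\dots,\gamma$. So each constant excludes at most $\gamma$ offsets. Since $D\gamma<P$, some offset is good.

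Claim 1 holds because $\varepsilon<(\gamma+1)/2$, so no perturbed delay reaches a constant.

For Claim 2, suppose that the run on $\omega$ reads $(\sigma,\tau)$ in state $q$. Let $x$ be the point of $G_a$ nearest to $\tau$, with ties broken upwards. If an endpoint $c$ of $\Psi_{q,\sigma}$ lay in the closed segment between $\tau$ and $x$, then
$$|\tau-c|=|\tau-x|-|c-x|\le\frac P2-\frac{\gamma+1}2=\frac{(D-1)\gamma}{2}<R,$$
contrary to safety. Since 0 is an endpoint, it follows that $x>0$, so $x=g_a(\tau)$. It also follows that $x$ and $\tau$ lie in the same interval of $\Psi_{q,\sigma}$. By induction, $\omega$ and $g_a(\omega)$ have the same run. ∎

**Example 1.** Let $\varepsilon=1$ and let the constants be $0,10,19$. Then $P=7$, and (1) reads $R>2$. The only good offset is 0, with points $1.5, 8.5, 15.5,\dots$. The delays in $(10,12)$ are moved across the constant 10. They are not safe in any partition that uses this constant.

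### 3.2 Learning algorithm

Fix an offset $a$. The procedure keeps a finite set $B\subseteq\{x_0,x_1,\dots\}$ containing $x_0$. For a word $u$ with delays in $G_a$, let $\lfloor u\rfloor_B$ be obtained by lowering each delay to the largest element of $B$ not above it. A DFA $M$ over $\Sigma\times B$ defines the hypothesis
$$\mathcal H_M(\omega)=M(\lfloor g_a(\omega)\rfloor_B).$$
This is a deterministic RTA with the states of $M$, whose guards are intervals with finite endpoints in $\frac12\mathbb N$.

**Algorithm 1** Learn($a$)

1. Set $B=\{x_0\}$.
2. Start $L^*$ over $\Sigma\times B$. Pass its membership queries to the teacher, and submit $\mathcal H_M$ for each conjecture $M$. Stop on YES.
3. On a counterexample $\omega$, query $u=g_a(\omega)$ and $v=\lfloor u\rfloor_B$. If the answers agree, give $v$ to $L^*$ as a counterexample and continue.
4. Otherwise change $u$ into $v$ one position at a time, to find two words $y(\sigma,x_i)z$ and $y(\sigma,\lfloor x_i\rfloor_B)z$ with different answers. By binary search, find $j$ with $\lfloor x_i\rfloor_B<x_j\le x_i$ such that $y(\sigma,x_{j-1})z$ and $y(\sigma,x_j)z$ have different answers. Add $x_j$ to $B$ and return to Step 2.

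**Theorem 1.** If $2R>(D-1)\gamma$, then a deterministic learner that is given $\varepsilon$ and $D$ succeeds for every CRTA with at most $D$ constants and every $(\varepsilon,R)$-teacher. Its running time is polynomial in $n$, $k$, $D$, $\gamma$ and $h$. Its hypotheses are deterministic RTAs with finite endpoints in $\frac12\mathbb N$.

*Proof.* Let $a$ be good. By Lemma 1, all membership queries of Learn($a$) are answered correctly. In Step 3, the same lemma gives
$$\mathcal A(u)=\mathcal A(\omega)\ne\mathcal H_M(\omega)=M(v).$$
If $\mathcal A(u)=\mathcal A(v)$, then $v$ is a correct counterexample for $M$. The restriction of $\mathcal A$ to $\Sigma\times B$ is a DFA with $n$ states, so each run of $L^*$ makes at most $n$ conjectures.

In Step 4, the point $x_j$ is not yet in $B$, and the interval $(x_{j-1},x_j)$ contains a nonzero constant. These intervals are disjoint for different $j$, so Step 4 occurs at most $D-1$ times. Each binary search takes $O(h)$ queries. Hence Learn($a$) succeeds in polynomial time, after at most $Dn$ equivalence queries.

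The learner runs Learn($a$) for all $P$ offsets in turn, one computation step at a time, and stops at the first YES. A copy that meets inconsistent answers is abandoned. Whatever the other copies do, a good copy exists and finishes within its time bound, and the interleaving adds only polynomial overhead. ∎

**Remark 1.** We do not call [2, Algorithm 2] as a subroutine, because its termination depends on the choice of counterexamples. Take one action $\sigma$ and the language $\{(\sigma,\tau):\tau\ge1\}$. Let the teacher return
$$(\sigma,1),\quad(\sigma,0)(\sigma,2),\quad(\sigma,3),\quad(\sigma,0)(\sigma,4),\quad\dots$$
The empty word and $(\sigma,0)$ have the same row but are never extended by the same timed action, so the table stays consistent. Each counterexample switches the successor on the unbounded interval of the initial state. This makes the next word of the sequence a counterexample, and the run never ends.

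## 4 The lower bound

From now on $\Sigma=\{0,1\}$. A hard target consists of a random front end, which ignores time, and a back end with guards.

### 4.1 The front end

**Definition 5** (Checker)**.** Let $\varphi:\{0,1\}^b\to\{0,1\}$. A *checker* for $\varphi$ of width $v$ and error $1/p$ is a distribution over layered deterministic automata $C$ that read $b$ bits, have at most $v$ states per layer, and output a bit. If $\varphi(x)=0$, then always $C(x)=0$. If $\varphi(x)=1$, then $\Pr[C(x)=0]\le1/p$.

Fix integers $d,K\ge1$, and put $r=(d+1)K$ and $p=6(d+1)$. Draw $C_1,\dots,C_r$ independently from a checker for $\varphi$ with error $1/p$. For a string $u=u_1\cdots u_r$ of $r$ blocks of length $b$, define
$$s(u)=\sum_{i=1}^r\varphi(u_i),\qquad \hat s(u)=\sum_{i=1}^r C_i(u_i),$$
$$\mathrm{lev}(u)=\min\{d,\lfloor\hat s(u)/K\rfloor\},\qquad j(u)=\min\{d,\max\{1,\lfloor s(u)/K\rfloor\}\}.$$
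The number $j(u)$ does not depend on the random choices.

The *front end* reads $br$ actions $u$, with all guards equal to $[0,+\infty)$, and enters the state $z_{\mathrm{lev}(u)}$ of the back end. It stores the position, the sum of the outputs on completed blocks, and the state of the current $C_i$. Thus it has at most $br^2v$ states, none of them accepting. We call $u$ *typical* if $s(u)-\hat s(u)\le K$.

**Lemma 2.** Every fixed $u$ is typical with probability at least $1-2^{-K}$. If $u$ is typical, then $\mathrm{lev}(u)\in\{j(u)-1,j(u)\}$. Moreover, a typical $u$ has $\mathrm{lev}(u)=0$ if $s(u)=0$, and $\mathrm{lev}(u)=d$ if $s(u)=r$.

*Proof.* If $u$ is not typical, then $C_i(u_i)\neq\varphi(u_i)$ for at least $K$ indices $i$. This has probability at most
$$\binom rK p^{-K}\le\left(\frac{e(d+1)}{p}\right)^K\le2^{-K}.$$
For typical $u$ we have $s(u)-K\le\hat s(u)\le s(u)$. So $\lfloor\hat s(u)/K\rfloor\in\{f-1,f\}$, where $f=\lfloor s(u)/K\rfloor$. If $f=0$, then $\mathrm{lev}(u)=0$ and $j(u)=1$. If $1\le f\le d$, then $j(u)=f$. If $f=d+1$, which means $s(u)=r$, then $\mathrm{lev}(u)=j(u)=d$. ∎

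The *inequality front end* takes $b=4K$ and, for $x,y\in\{0,1\}^{2K}$, sets $\varphi(xy)=1$ if and only if $x\ne y$. Its checker draws $a_1,\dots,a_{2K}$ uniformly from $\mathbb Z_p$, and outputs 1 if and only if $\sum_i a_i(x_i-y_i)\neq0$ in $\mathbb Z_p$. If $x\ne y$, some $a_i$ has coefficient $\pm1$, so the sum is uniform. The checker therefore has error $1/p$ and width $p$, and this front end has at most
$$24(d+1)^3K^3 \tag{3}$$
states.

**Lemma 3.** Consider the inequality front end. Let $\mathcal H$ be an RTA with fewer than $2^K$ states, let $t$ be a delay, and let $\xi$ be a timed word. There is a string $u\in\{0,1\}^{br}$ such that either $s(u)=0$ and $\mathcal H$ rejects $u[t]\xi$, or $s(u)=r$ and $\mathcal H$ accepts $u[t]\xi$.

*Proof.* Call $x\in\{0,1\}^{2K}$ *isolated* if, for some states $q,q'$ of $\mathcal H$, it is the only string of length $2K$ for which $x[t]$ labels a path from $q$ to $q'$. There are fewer than $2^{2K}$ pairs of states, so some $x$ is not isolated.

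Let $u=(xx)^r$, so that $s(u)=0$. If $\mathcal H$ rejects $u[t]\xi$, we are done. Otherwise fix an accepting run. In each block, replace the first copy of $x$ by a different string that labels a path between the same two states. The new word is accepted, and all its $r$ blocks have unequal halves. ∎

### 4.2 Scripted teachers

A *script* is a fixed rule, independent of the target. It assigns a reply to every membership query and a proposed counterexample to every RTA with fewer than $2^K$ states. A reply is *legal* for a target if Definition 3 allows it.

**Lemma 4.** Consider a distribution on finitely many targets, and a script each of whose replies is legal with probability at least $1-\delta$. For every $T$ and every randomized learner whose hypotheses have fewer than $2^K$ states, there are a target in the support and a teacher for it that follows the script on the first $T$ queries with probability at least $1-T\delta$. In particular, the learner succeeds within $T$ queries with probability at most $T\delta$.

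*Proof.* For each target, let the teacher give the scripted reply when it is legal, and some fixed legal reply otherwise. Fix the coins of the learner. Its first $T$ queries against the script form a sequence that does not depend on the target. With probability at least $1-T\delta$ all the scripted replies to them are legal, and then the real interaction is this same sequence. Averaging over the coins, we obtain a single target with the stated property. A script never answers YES. ∎

### 4.3 Real-time automata as hypotheses

**Theorem 2.** Let $0<2R\le(D-1)\gamma$ and $K,T\ge1$. Consider any randomized learner whose hypotheses are RTAs with fewer than $2^K$ states. There are a CRTA over $\{0,1\}$ and a reporting $(\varepsilon,R)$-teacher for it such that the learner succeeds within $T$ queries with probability at most $T2^{-K}$. The CRTA has at most $25D^3K^3$ states, partitions of size at most 2, and constants $0,\gamma,\dots,(D-1)\gamma$.

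*Proof.* The assumption implies $\gamma\ge1$ and $d:=D-1\ge1$. Take the inequality front end. The back end consists of non-accepting states $z_0,\dots,z_d$, an accepting sink and a rejecting sink. On either action, $z_i$ goes to the rejecting sink with guard $[0,i\gamma]$, and to the accepting sink with guard $(i\gamma,+\infty)$. By (3), there are at most $24D^3K^3+D+2\le25D^3K^3$ states. We give a script.

*Membership queries.* A word of length at most $br$ is executed unchanged and answered by $-$. This is always legal. For a longer word, let $u$ be its first $br$ actions, let $\tau$ be the next delay, and let $j=j(u)$. Only $\tau$ is perturbed.

- If $\tau>(j-\frac12)\gamma$, execute and report $\tau'=\tau+\gamma/2$, and answer $+$.
- Otherwise execute and report $\tau'=\max\{0,\tau-\gamma/2\}$, and answer $-$.

In both cases $|\tau'-\tau|\le\varepsilon$. In the first case $\tau'>j\gamma$, so both $z_{j-1}$ and $z_j$ lead to the accepting sink. In the second case $\tau'\le(j-1)\gamma$, so both lead to the rejecting sink. By Lemma 2, the reply is legal whenever $u$ is typical.

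*Equivalence queries.* Let $t=d\gamma/2\ge R$ and $\xi=(0,t)$. Given $\mathcal H$, return the word $u[t]\xi$ of Lemma 3. Suppose that $u$ is typical. If $s(u)=0$, the last letter is read in $z_0$ and the target accepts. If $s(u)=r$, it is read in $z_d$ and the target rejects. In both cases $\mathcal H$ is wrong. The only endpoints met along the run are 0 and possibly $d\gamma$, and both are at distance $t$ from the delay $t$. So the word is $R$-safe and the reply is legal.

Each reply is thus legal with probability at least $1-2^{-K}$, and Lemma 4 applies. ∎

The jitter of this script is a deterministic function of the earlier actions and the requested delay. It does not depend on the random choices in the target, and the learner may know it in advance.

**Corollary 1.** Fix $\varepsilon\ge0$, $R>0$ and $D\ge1$. CRTAs with at most $D$ constants are learnable in polynomial time from an $(\varepsilon,R)$-teacher, with RTA hypotheses, if and only if $2R>(D-1)\lfloor2\varepsilon\rfloor$. The same holds for reporting teachers.

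*Proof.* Sufficiency is Theorem 1. For necessity, note that the targets and the scripted counterexamples in Theorem 2 have size polynomial in $K$. While the script is followed, a polynomial-time learner therefore stops within $T=\mathrm{poly}(K)$ steps. Cut it off after $T$ steps. For large $K$ it cannot then write a hypothesis with $2^K$ states. By Lemma 4, for some target the script is followed throughout with probability at least $1-T2^{-K}$. In that event the original learner stops without success. ∎

**Remark 2.** Narrow guards are not the cause of the lower bound. For any $W\in\mathbb N$, add $W$ to each threshold $i\gamma$, to the switching point $(j-\frac12)\gamma$ and to $t$. The proof is unchanged, every interval now has length at least $W$, and there is at most one more constant.

**Example 2.** Let $\varepsilon=1$, $D=3$ and $R=2$, the largest margin not covered by Example 1. The thresholds are 0, 2 and 4, and counterexamples end with delay 2 in $z_0$ or $z_2$. If $j(u)=1$, the jitter pushes the decisive delay out of $(0,2]$, the only delays that separate $z_0$ from $z_1$. If $j(u)=2$, it pushes that delay out of $(2,4]$.

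### 4.4 Arbitrary hypotheses

The script of Theorem 2 is itself a short program that classifies its own counterexamples correctly. We now show that richer hypotheses nevertheless do not move the threshold.

We assume *pseudorandom functions in $\mathrm{NC}^1$*. These are keyed functions $F:\{0,1\}^\ell\to\{0,1\}$, each computed by a circuit of fan-in two and depth $O(\log\ell)$, such that no probabilistic polynomial-time oracle algorithm distinguishes $F$ with a random key from a uniformly random function with non-negligible advantage. They exist, for example, under the decisional Diffie–Hellman assumption [22]. We also use Barrington's theorem [23]: a circuit of fan-in two and depth $s$ is computed by a branching program of width 5 and length $2^{O(s)}$, each instruction of which reads one fixed input bit.

**Theorem 3.** Assume that pseudorandom functions exist in $\mathrm{NC}^1$, and fix $\varepsilon,R,D$ with $0<2R\le(D-1)\gamma$. CRTAs over $\{0,1\}$ with at most $D$ constants and partitions of size at most 2 are not learnable in polynomial time from a reporting $(\varepsilon,R)$-teacher, with any class of hypotheses that can be evaluated in polynomial time.

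*Proof.* Pad the branching programs of the functions $F$ to a common length $\Lambda=\mathrm{poly}(\ell)$. For strings $y_1,\dots,y_\Lambda\in\{0,1\}^\ell$, define
$$\varphi(y_1\cdots y_\Lambda)=0\iff y_1=\dots=y_\Lambda\ \text{ and }\ F(y_1)=0 .$$
Let $d=D-1$ and $K=\ell$, with $r$ and $p$ as in Subsection 4.1.

The checker draws a uniform linear form on $\mathbb Z_p^\ell$ and compares its value on each $y_i$ with its value on $y_1$. In parallel, it executes the $i$th instruction of the program on $y_i$. It outputs 0 if and only if all comparisons succeed and the program outputs 0. It stores two residues, a flag and a program state, so its width is at most $10p^2$. It is always correct when the $y_i$ are equal, and otherwise it outputs 0 with probability at most $1/p$. The resulting front end, with the back end of Theorem 2, is a target of size $\mathrm{poly}(\ell)$.

Suppose that a polynomial-time learner exists. We build a distinguisher with an oracle $F$, which simulates the learner as follows.

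- Membership queries are answered as in Theorem 2. Computing $j(u)$ takes at most $r$ oracle calls.
- For $x\in\{0,1\}^\ell$, let $\omega_x=(x^{\Lambda r})[t]\,(0,t)$ with $t=d\gamma/2$. Label it $+$ if $F(x)=0$, and $-$ otherwise. On an equivalence query $\mathcal H$, draw $\ell$ independent uniform strings $x$. If $\mathcal H$ agrees with all the labels, stop and output 1. Otherwise return a word $\omega_x$ on which it disagrees.

Let $T=\mathrm{poly}(\ell)$ be the time bound of the learner for targets and counterexamples of these sizes. If the learner halts or exceeds $T$ steps, output 0.

Suppose that $F$ is uniformly random. Except with probability $\mathrm{poly}(\ell)2^{-\ell}$, the strings drawn at each equivalence query are distinct and have not been queried before. Their labels are then fair coins independent of $\mathcal H$, and all agree with $\mathcal H$ with probability $2^{-\ell}$. So the output is 1 with negligible probability.

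Suppose that $F$ has a random key. Draw the linear forms of the target independently of the simulation, which never uses them. The string $x^{\Lambda r}$ has $s=0$ if $F(x)=0$, and $s=r$ otherwise. As in Theorem 2, all simulated replies are therefore legal with probability at least $1-T2^{-\ell}$.

Consider the teacher that copies the simulation until it stops or gives an illegal reply, and that answers legally from then on. The learner succeeds against this teacher with probability at least $2/3$. If all simulated replies are legal and the output is 0, the real interaction equals the simulated one and ends without YES. Hence the output is 1 with probability at least $2/3-T2^{-\ell}$. This contradicts pseudorandomness. ∎

## 5 Complexity in terms of the size of the target

Let $\varepsilon\ge1/2$, so that $\gamma\ge1$ and $\varepsilon\le\gamma\le2\varepsilon$. By Theorem 1 and (2), a margin $R\ge N\gamma/2$ suffices for learning in time polynomial in $N$, $\gamma$ and $h$. For two actions, so does $R\ge2nm\varepsilon$. Theorem 2 only excludes margins of order $\varepsilon n^{1/3}/\log n$ and below. A second back end closes most of this gap.

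### 5.1 A back end with hidden endpoints

**Lemma 5.** Let $m\ge4$ and $K,L,w\ge1$ be integers with
$$(m-3)w\ge2\lceil R\rceil+2\lceil\varepsilon\rceil+1. \tag{4}$$
There are a distribution on CRTAs over $\{0,1\}$ and a script for a non-reporting teacher that satisfy the assumption of Lemma 4 with
$$\delta=2^{-K}+\bigl(1-\min\{1,\gamma/w\}\bigr)^L .$$
The targets have at most $648K^3+3L+1$ states and partitions of size at most $m$. All their intervals have length at least $\min\{w,2R\}$. For $L=1$, they have at most $1296K^3+m+9$ intervals.

*Proof.* Take the inequality front end with $d=2$, which has at most $648K^3$ states. Let
$$J=\bigl[\,2w+\lceil\varepsilon\rceil,\ 2w+\lceil\varepsilon\rceil+2\lceil R\rceil\,\bigr].$$
By (4),
$$\min J\ge2w+\varepsilon\qquad\text{and}\qquad\max J+\varepsilon<(m-1)w. \tag{5}$$

The back end has an accepting sink, a rejecting sink $z_2$, and two chains of non-accepting states. In both chains, action 1 leads to $z_2$. Action 0 behaves as follows.

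- The first chain has $L$ states and starts at $z_0$. A delay in $J$ leads to the next state, or from the last state to the accepting sink. Any other delay leads to $z_2$.
- The second chain has the states $z_1=(1,0)$ and $(i,\beta)$ for $2\le i\le L$ and $\beta\in\{0,1\}$. Draw $o_1,\dots,o_L$ independently and uniformly from $\{0,\dots,w-1\}$. In state $(i,\beta)$, the two *outer* intervals $[0,o_i+w)$ and $[o_i+(m-1)w,+\infty)$ lead to $z_2$. For $1\le\nu\le m-2$, the *inner* interval $[o_i+\nu w,\,o_i+(\nu+1)w)$ leads to $(i+1,(\beta+\nu)\bmod2)$. Here $(L+1,1)$ denotes the accepting sink and $(L+1,0)$ denotes $z_2$.

The size bounds follow by counting. By (5), $J$ is covered by the inner intervals for every value of $o_i$.

*Equivalence queries.* Let $t$ be the midpoint of $J$, and return the word of Lemma 3 for $\xi=(0,t)^L$. If $u$ is typical, the run either follows the first chain and accepts, when $s(u)=0$, or enters $z_2$ at once, when $s(u)=r$. In both cases the word is an $R$-safe counterexample.

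*Membership queries.* Every target rejects a word unless its first $br$ actions $u$ are followed by letters $(0,\tau_1)\cdots(0,\tau_L)$. The script answers $-$ on words not of this form. On words of this form, it answers $+$ if and only if $j(u)=1$ and all $\tau_i$ lie in $J$.

Suppose that $u$ is typical. If $\mathrm{lev}(u)=0$, then $j(u)=1$, and if $\mathrm{lev}(u)=2$, then $j(u)=2$. In these two cases the answer is correct without any perturbation.

For the remaining case $\mathrm{lev}(u)=1$, let $E$ be the event that, for some $i$, the interval $(\tau_i-\varepsilon,\tau_i+\varepsilon]$ contains an integer $c=o_i+\nu w$ with $\nu\in\mathbb Z$. Each such interval contains at least $\gamma$ consecutive integers. So $E$ fails with probability at most $(1-\min\{1,\gamma/w\})^L$. Assume $E$, fix such $i$ and $\nu$, and perturb only $\tau_i$.

- If $\nu\le1$, then $\tau_i-\varepsilon<o_i+w<2w$. By (5), $\tau_i\notin J$, so the script answers $-$. The delay $\max\{0,\tau_i-\varepsilon\}$ lies in an outer interval and produces this answer.
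- If $\nu\ge m-1$, then $\tau_i+\varepsilon\ge o_i+(m-1)w$. Again $\tau_i\notin J$, and the delay $\tau_i+\varepsilon$ produces the answer $-$.
- If $2\le\nu\le m-2$, the teacher can execute either $c$ or a slightly smaller delay. These lie in adjacent inner intervals. If all the other $L-1$ delays lie in inner intervals, the two choices give opposite answers, so the scripted answer is available. Otherwise the word is rejected, and the script also answers $-$, because some delay lies outside $J$.

Thus every reply is legal with probability at least $1-\delta$. ∎

### 5.2 Thresholds

Since $2\lceil\varepsilon\rceil\le\gamma+2$ and $\gamma\ge1$, the right-hand side of (4) is less than $2R+6\gamma$.

**Theorem 4.** Let $\varepsilon\ge1/2$, $0<\alpha<1$ and $R\le(1-\alpha)N\gamma/2$, where $\alpha N\ge1315$. Put $K=\lfloor((\alpha N-19)/1296)^{1/3}\rfloor$. For every $T$ and every randomized learner whose hypotheses are RTAs with fewer than $2^K$ states, there are a CRTA over $\{0,1\}$ with at most $N$ intervals and a non-reporting $(\varepsilon,R)$-teacher for which the learner succeeds within $T$ queries with probability at most $T2^{-K}$.

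*Proof.* Apply Lemma 5 with $L=1$, $w=\gamma$ and the least $m$ satisfying (4). Then $\delta=2^{-K}$ and $4\le m\le2R/\gamma+10$. The number of intervals is at most $1296K^3+2R/\gamma+19\le N$. Lemma 4 gives the claim. ∎

**Theorem 5.** There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\ge1/2$, $m\ge4$, $n\ge1400$ and
$$\mu=\min\{n^{1/3},\ nm\varepsilon/R\}.$$
For every $T$ and every randomized learner whose hypotheses are RTAs with fewer than $2^{c_0n^{1/3}}$ states, there are a CRTA over $\{0,1\}$ and a non-reporting $(\varepsilon,R)$-teacher for which the learner succeeds within $T$ queries with probability at most $T2^{1-c_0\mu}$. The CRTA has at most $n$ states and partitions of size at most $m$. For $m=4$, all its intervals have length at least $2R$.

*Proof.* Apply Lemma 5 with $K=\lfloor(n/1400)^{1/3}\rfloor$, $L=\lfloor n/6\rfloor$ and the least $w$ satisfying (4). Then $648K^3+3L+1\le n$, and $w\ge2R$ if $m=4$. Since $m-3\ge m/4$,
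$$w\le\frac{2R+6\gamma}{m-3}+1\le\frac{8R}{m}+7\gamma,\qquad\text{so}\qquad\frac\gamma w\ge\frac1{15}\min\Bigl\{1,\frac{m\varepsilon}{R}\Bigr\}.$$
Hence, for a sufficiently small $c_0$, we have $K\ge c_0n^{1/3}$ and
$$\delta\le2^{-K}+\exp\Bigl(-\frac L{15}\min\Bigl\{1,\frac{m\varepsilon}R\Bigr\}\Bigr)\le2^{1-c_0\mu}.$$
Lemma 4 gives the claim. ∎

Consequently, if $R=o(nm\varepsilon/\log n)$, the number of queries and the number of hypothesis states cannot both be polynomial in $n$. For $m=4$, the jitter must therefore be smaller than the margin by a factor of order at least $n/\log n$. This holds even when every guard is at least twice as wide as the margin.

## 6 Conclusion

The refinement function of [2], with $\theta=1/2$, allows deterministic real-time automata to be learned on all words of any given positive margin under adversarial jitter below half a time unit. No learner with RTA hypotheses extends this guarantee to jitter $1/2$ in polynomial time, however large the fixed margin. For targets with $D$ constants, the margin must exceed $(D-1)\lfloor2\varepsilon\rfloor/2$, and a periodic refinement function shows that this is enough.

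Two quantitative questions remain open. For fixed $m\ge4$, our bounds on the critical margin in terms of $n$ differ by a factor of order $\log n$. We also do not know whether the exponent $1/3$ in the lower bounds can be raised.
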